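\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Sharp Limits on the Inheritance of Petite Sets and Rates of Convergence under Random Time Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random-time drift criteria study a Markov chain through its values at stopping times. We determine how much stability these values inherit when an aperiodic positive Harris chain, with invariant law $\pi$, is sampled by repeating one stopping rule with mean gap $m(x)$. If $\pi(m)<\infty$, the sampled chain has at most $\pi(m)$ recurrence classes. If $m$ is bounded, every petite set splits into at most that many petite sets. With rates expressed by return-time moments, $\pi(m)<\infty$ preserves polynomial rates but not faster ones in general: a rate $\exp(an^\alpha)$, $0<\alpha\le1$, guarantees $\exp(cn^{\alpha/(1+\alpha)})$ for every constant $c$, and $c$ cannot be replaced by any function tending to infinity. For a scale of stronger moment conditions we find the optimal exponent and, when $\alpha<1$, the optimal constant. For non-decreasing $g$, the condition $\pi(mg(m))<\infty$ always preserves geometric rates if and only if $g$ grows at least like a power. An example from networked control exhibits the loss.
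\end{abstract}

\section{Introduction and literature review}

A Lyapunov function can establish the stability of a Markov chain $\{x_t\}$ without decreasing on average at every step. It is enough to have a decrease after deterministic state-dependent delays \cite{MT94}, \cite{CF}, or along stopping times $T_0<T_1<\cdots$ \cite{YM}. Zurkowski, Y\"uksel and Linder \cite{ZYL} studied rates of convergence under the random-time inequality
\begin{equation}\label{drift}
E[V(x_{T_{k+1}})\mid\F_{T_k}]\le\lambda V(x_{T_k})+b1_C(x_{T_k}),
\end{equation}
where $V\ge1$, $0<\lambda<1$ and $C$ is a small set. In their Section III-B they point out an obstacle: a set that is petite for $\{x_t\}$ need not be petite for the sampled chain $\{x_{T_k}\}$. They get around it in two cases, namely for times that are independent of the chain and for successive hitting times of prescribed sets.

Many triggering rules in networked control belong to neither case, since they compare the current state with the last one reported. The rule is also usually fixed by the application. It is therefore natural to ask how far the sampling results of \cite{ZYL} extend to arbitrary rules, and when \eqref{drift} is available along a given rule.

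In this paper we answer both questions in terms of moments of the mean gap $m(x)=E_x[T_1]$. The chain is assumed to be aperiodic and positive Harris with invariant law $\pi$, and the same rule is used after every sample. Rates are understood in the return-time sense of Tuominen and Tweedie \cite{TT}. The counterexamples also fail the corresponding convergence in total variation.

We first show that $\pi(m)<\infty$ allows at most $\pi(m)$ recurrence classes, and that for bounded $m$ a petite set splits into at most $\pi(m)$ petite sets. Our main results concern rates. Sampling only deletes time steps, so one might expect it to preserve the rate of convergence. Under $\pi(m)<\infty$ this is true for polynomial rates. However, a rule can skip the regenerations of the chain and join rare long excursions end to end. The resulting worst cases, for a chain with rate $\exp(an^\alpha)$ and $0<\alpha\le1$, are as follows.
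\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Assumption on the rule & Worst-case rate of the sampled chain\\
\hline
$\pi(m)<\infty$ & $\exp(cn^{\alpha/(1+\alpha)})$, for every $c$\\
$\pi(me^{d(\log m)^\theta})<\infty$, \ $d>0$, $0<\theta<1$ & $\exp(cn^{\alpha/(1+\alpha-\alpha\theta)})$\\
$\pi(m^{1+d})<\infty$, \ $d>0$ & $\exp(cn^\alpha)$\\
\hline
\end{tabular}
\end{center}
In the last two rows we find the supremum of the admissible constants $c$ when $\alpha<1$. We also identify exactly which conditions $\pi(mg(m))<\infty$, with $g$ non-decreasing, guarantee \eqref{drift} for every geometrically ergodic chain.

Rates for sampled processes were obtained by Deng, Schilling and Song \cite{DSS} and by Deng \cite{Deng} when the sampling times are independent of the process. Connor and Fort \cite{CF} derive \eqref{drift} from rates of convergence, for deterministic gaps that they are free to choose. The closest work on general rules comes from ergodic theory. Zweim\"uller \cite{Zw} showed that an integrable inducing time yields an invariant measure for the induced transformation, and Pinheiro \cite[Theorem B]{Pi} showed that there are then finitely many ergodic lifts. The finiteness of the number of classes below is a Markov chain counterpart of those results. We know of no earlier optimal rates for general stopping rules.

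Section II fixes notation and collects known tools. Section III contains the bounds and the examples that match them. Section IV treats a control system.

\section{Markov Chains, Sampling Rules, and Rates of Convergence}

\subsection{Preliminaries}

We use the terminology of \cite{MT}. Throughout, $\{x_t\}$ is an aperiodic positive Harris chain on a complete separable metric space $\X$, with kernel $P$ and invariant law $\pi$. We write $\tau_C=\min\{t\ge1:x_t\in C\}$. A set is \emph{petite} for a kernel $Q$ if some mixture of the measures $Q^n(x,\cdot)$, with weights independent of $x$, dominates one fixed non-zero measure for all $x$ in the set.

To allow randomized rules, let $\{\xi_t\}$ be i.i.d.\ and independent of the chain. Put $\F_t=\sigma(x_0,\dots,x_t,\xi_0,\dots,\xi_{t-1})$, and let $\Theta_t$ shift both sequences by $t$ steps.

\begin{definition}
A \emph{rule} is an $\{\F_t\}$-stopping time $T\ge1$ such that $m(x):=E_x[T]<\infty$ for all $x$. Its sampling times are $T_0=0$ and $T_{k+1}=T_k+T\circ\Theta_{T_k}$. The \emph{sampled chain} is $y_k=x_{T_k}$.
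\end{definition}

The sampled chain is Markov with kernel $K(x,\cdot)=P_x(x_T\in\cdot)$, and \eqref{drift} reads $KV\le\lambda V+b1_C$. We write $\gamma_D=\min\{k\ge1:y_k\in D\}$.

\subsection{Rates and regular sets}

Let $\Lambda$ be the class of subgeometric rates of \cite{TT}. It consists of the functions that are eventually within constant factors of a non-decreasing $r_0\ge2$ with $n^{-1}\log r_0(n)\downarrow0$. All rates $r$ below are non-decreasing and at least $1$, and we put $R(n)=\sum_{t<n}r(t)$.

\begin{definition}
A positive Harris chain \emph{has rate $r$} if $\sup_{x\in C}E_x[R(\tau_C)]<\infty$ for some petite set $C$ of positive invariant measure.
\end{definition}

We use the following results for aperiodic chains. Let $f\ge1$ and $r\in\Lambda$, and suppose that
\[
\sup_{x\in C}E_x\Big[\sum_{t<\tau_C}r(t)f(x_t)\Big]<\infty
\]
for a petite $C$ with $\pi(C)>0$. Then $r(n)\|P^n(x,\cdot)-\pi\|_f\to0$ for $\pi$-a.e.\ $x$. Moreover, a full absorbing set is covered by countably many sets on each of which $E_x[\sum_{t<\tau_B}r(t)f(x_t)]$ is bounded whenever $\pi(B)>0$ \cite[Theorems 2.1 and 4.1]{TT}. For $r\equiv1$ the hypothesis is equivalent to $\pi(f)<\infty$ \cite[Theorem 14.0.1]{MT}.

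Having rate $e^{an}$ for some $a>0$ is equivalent to geometric ergodicity. It gives $\|P^n(x,\cdot)-\pi\|_V\le c\rho^nV(x)$ with $\rho<1$, for a function $V\ge1$ that has $\pi(V)<\infty$ and is finite on a full absorbing set \cite[Theorem 15.0.1]{MT}.

\begin{lemma}\label{regular}
Let $\{x_t\}$ have rate $r\in\Lambda$, and let $f\ge1$ satisfy $\pi(f)<\infty$. There are sets $S_1\subset S_2\subset\cdots$, with full absorbing union, such that for every $C$ with $\pi(C)>0$,
\begin{equation}\label{reg}
\sup_{x\in S_N}E_x\Big[\sum_{t<\tau_C}\big(f(x_t)+r(t)\big)\Big]<\infty\quad\text{for all }N.
\end{equation}
For a geometrically ergodic chain the same holds with $r(t)=e^{at}$, where $a>0$ depends on $C$ but not on $N$.
\end{lemma}

\begin{proof}
For $r\in\Lambda$, make the covers for $(f,1)$ and $(1,r)$ increasing and intersect them. In the geometric case, use the sublevel sets of $V$ as the second cover. Indeed, put $W=V+2\pi(V)/\pi(C)$. Convergence in $V$-norm gives $P^n(W1_{C^c})\le(1-\pi(C)/2)W$ for some $n$. Hence $P_x(\tau_C>kn)\le(1-\pi(C)/2)^kW(x)$.
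\end{proof}

\subsection{Lower bounds from return times}

In the examples for rates, the sampled chain is irreducible, aperiodic and positive recurrent on a countable space. It has an invariant law $\mu$ and a distinguished state $o$. We say that it \emph{fails the rate $\rho$} if
\[
\limsup_{n\to\infty}\rho(n)\,|K^n(o,o)-\mu(o)|=\infty.
\]
The next lemma is a classical application of Banach algebras to renewal sequences.

\begin{lemma}\label{wiener}
Let $\varphi$ be non-decreasing, with $\varphi(0)=0$, $\varphi(n)/n\downarrow0$ and $\varphi(n)/\log n\to\infty$. If $\limsup_ne^{\varphi(n)}P_o(\gamma_o>n)>0$, then the sampled chain fails the rate $e^{c\varphi}$ for every $c>1$.
\end{lemma}

\begin{proof}
The power series $\sum_{n\ge0}c_nz^n$ with $\sum e^{\varphi(n)}|c_n|<\infty$ form a Banach algebra. By the Wiener--Gelfand theorem \cite{GRS}, an element with no zero in $|z|\le1$ is invertible. If the conclusion is false, then $F(z)=(1-z)\sum K^n(o,o)z^n$ belongs to this algebra. Put $Q(z)=\sum P_o(\gamma_o>n)z^n$. The renewal equation gives $FQ=1$ on the open disc, and by continuity on the closed disc. So $Q$ belongs to the algebra, contrary to the hypothesis.
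\end{proof}

\section{Stability and Rates of Convergence under Random-Time Sampling}

\subsection{On petite sets and recurrence classes}

\begin{theorem}\label{classes}
Suppose that $\pi(m)<\infty$.
\begin{itemize}
\item[(i)] There are disjoint $K$-absorbing sets $H_1,\dots,H_J$, with $1\le J\le\pi(m)$, on each of which the sampled chain is positive Harris with invariant law $\mu_j\ll\pi$. From every initial state it enters their union almost surely.
\item[(ii)] If $m$ is bounded, every set that is petite for $P$ is a union of at most $J$ sets that are petite for $K$.
\end{itemize}
\end{theorem}

We call the sets $H_j$ the \emph{classes}. In particular, a rule with bounded $m$ and $\pi(m)<2$ preserves all petite sets.

\begin{proof}
(i) Put $Z_t=T\circ\Theta_t$. The ergodic theorem for the sequence $(x_t,Z_t)$ holds under $P_\pi$. It then holds under every $P_x$, because the probability that a given average converges to its stationary mean is a bounded $P$-harmonic function of $x$, and hence constant.

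Choose an integer $L$ with $E_\pi[T1_{\{T>L\}}]<1/2$. Almost surely, for all large $k$,
\[
T_k=\sum_{i<k}Z_{T_i}\le kL+\sum_{t<T_k}Z_t1_{\{Z_t>L\}}\le kL+T_k/2 .
\]
Fix $x$ and let $\nu_k=k^{-1}\sum_{i=1}^kK^i(x,\cdot)$. Uniformly in the set $A$,
\begin{equation}\label{dom}
\nu_k(A)\le P_x(T_k>2Lk)+\frac1k\sum_{t=1}^{2Lk}P^t(x,A)\le2L\pi(A)+o(1).
\end{equation}
Thus $\nu_k$ is within $o(1)$ in total variation of a measure with $\pi$-density at most $2L$. By weak compactness in $L^2(\pi)$, a subsequence converges against all bounded measurable functions to a probability $\nu$. Since $\nu_kK-\nu_k\to0$, this limit is $K$-invariant.

Integrating \eqref{dom} over $x$ shows that every $K$-invariant probability is at most $2L\pi$. Distinct ergodic ones are mutually singular, so there are finitely many, say $\mu_1,\dots,\mu_J$. By the ergodic decomposition, $\nu$ is a mixture of them. Choose disjoint sets $A_j$ with $\mu_j(A_j)=1$, and put
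\[
H_j=\{x:K^n(x,A_j)=1\text{ for all }n\ge0\}.
\]
Then $H_j$ is absorbing, $\mu_j(H_j)=1$, and $\nu=\mu_j$ whenever $x\in H_j$.

A bounded $h$ with $Kh=h$ satisfies $h(x)=\nu_k(h)=\nu(h)$. Apply this to $h(x)=P_x(y_k\in B\text{ infinitely often})$, which equals one $\mu_j$-a.e.\ if $\mu_j(B)>0$. This proves Harris recurrence on $H_j$. The choice $B=\bigcup_jH_j$ proves absorption from every state.

To count the classes, start in $H_j$. Then $T_k\le\sum_{t<T_k}Z_t1_{H_j}(x_t)$. Dividing by $T_k$ and letting $k\to\infty$ gives $\pi(m1_{H_j})\ge1$. Summing over $j$ gives $J\le\pi(m)$.

(ii) Let $m\le M$ and let $C$ be petite for $P$. By aperiodicity $C$ is small, so $P^{n_0}(x,\cdot)\ge\epsilon\nu_0$ on $C$ for a probability $\nu_0$. Choose $K$-petite sets $D_j\subset H_j$ with $\mu_j(D_j)>0$, and let $D=\bigcup_jD_j$. By (i), the sets $G_N=\{x:\sum_{i=1}^NK^i(x,D)\ge1/2\}$ increase to $\X$.

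Fix an integer $n_1\ge4Mn_0/\epsilon$. Then $P_x(T_{n_0}>n_1)\le\epsilon/4$. Next take $N$ with $P_{\nu_0}(x_t\in G_N\text{ for all }t\le n_1)\ge3/4$. Since $T_{n_0}\ge n_0$, we get $K^{n_0}(x,G_N)\ge\epsilon/2$ on $C$, and so $\sum_{i=1}^NK^{n_0+i}(x,D)\ge\epsilon/4$. Hence $C$ is covered by the $J$ sets
\[
\Big\{x\in C:\sum_{i=1}^NK^{n_0+i}(x,D_j)\ge\frac{\epsilon}{4J}\Big\}.
\]
Each of them is petite for $K$, because $D_j$ is.
\end{proof}

\begin{remark}
Theorem \ref{classes} is sharp even for i.i.d.\ sequences, for which $\X$ itself is small.

(a) Let $x_t$ be uniform on $\{1,\dots,J\}$ and $T=\min\{t\ge1:x_t=x_0\}$. Then $m\equiv J$ and $K$ is the identity, so both bounds are attained.

(b) Let $\Psi\ge0$ satisfy $\Psi(u)=o(u)$. Take a law on $\{1,2,\dots\}$ whose tails $q_j=P(x_t\ge j)>0$ decrease so fast that $\sum q_j\Psi(1/q_j)<\infty$, and let $T=\min\{t\ge1:x_t\ge x_0\}$. Then $m(j)=1/q_j$ and $\pi(\Psi(m))<\infty$, but $y_k\to\infty$. So no weaker moment suffices in (i).

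(c) Let $\pi(j)\propto2^{-j^2}$ for $j\ge1$. From $j\ge2$ wait for the value $j-1$, and from $1$ take $T=1$. Then $\pi(m)<\infty$, but only finite sets are petite for $K$. So boundedness cannot be omitted in (ii).
\end{remark}

\subsection{A general bound on return times}

Assume that $\pi(m)<\infty$, and fix a class $H$ with invariant law $\mu$. Let $f$, $r$ and $S_N$ be as in Lemma \ref{regular}. The set $\bigcup_NS_N$ is $K$-absorbing and has $\mu$-measure one, so we may replace $H$ by its intersection with this set.

The space of an irreducible chain is an increasing union of petite sets \cite[Proposition 5.5.5]{MT}. Hence there are $K$-petite sets $D_N\subset S_N$ that increase to $H$. Put $B_N=H\setminus D_N$. The functions $\sum_{t\ge0}2^{-t}P^t(x,B_N)$ decrease to zero. By Egorov's theorem there is a set $C$, contained in some $S_{N_0}$, such that $\pi(C)>0$ and
\begin{equation}\label{egorov}
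\lim_{N\to\infty}\sup_{x\in C}P^t(x,B_N)=0\quad\text{for every }t\ge0.
\end{equation}
We fix this $C$. In the geometric case we then fix $a>0$ so that \eqref{reg} holds with $r(t)=e^{at}$.

Start the sampled chain in $D=D_N$. Divide the indices $0,\dots,\gamma_D-1$ into consecutive \emph{rounds} $I_0,I_1,\dots$, where an index $k\ge1$ begins a new round exactly when $\{x_t\}$ visits $C$ during $(T_{k-1},T_k]$. Let $n_j=|I_j|$, with $n_j=0$ after the last round. Then $\gamma_D=\sum_jn_j$.

\begin{lemma}\label{rounds}
In this setting, let $w:\mathbb Z_+\to[1,\infty)$ be non-decreasing, and suppose that
\begin{equation}\label{weight}
\frac{w(t+1)m(x)}{f(x)+r(t)}\to0\quad\text{uniformly as }\max\{t,m(x)\}\to\infty .
\end{equation}
Then for every $A\ge1$ and all sufficiently large $N$,
\begin{equation}\label{Z}
\sup_{x\in D_N}E_x[Z]<\infty,\qquad\text{where}\quad Z=\sum_{j\ge0}A^jR(n_j)\prod_{i<j}w(n_i).
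\end{equation}
\end{lemma}

\begin{proof}
Put
\[
\Phi_N=\sum_{t<\tau_C}w(t+1)m(x_t)1_{B_N}(x_t),\qquad\delta_N=\sup_{x\in C}E_x[\Phi_N].
\]
Let $M<\infty$ be the supremum over $x\in C$ of the expectation in \eqref{reg}. Given $\eta>0$, condition \eqref{weight} provides an integer $L$ such that
\[
\delta_N\le\eta M+Lw(L+1)\sup_{x\in C}\sum_{t\le L}P^t(x,B_N).
\]
By \eqref{egorov}, $\delta_N\to0$. Take $N$ so large that $A\delta_N<1$ and $\mu(D_N)>0$.

For any non-negative path functional $\Phi$ we have the Wald-type inequality
\begin{equation}\label{wald}
E\Big[\sum_{T_k<s\le T_{k+1}}1_C(x_s)\,\Phi\circ\Theta_s\,\Big|\,\F_{T_k}\Big]\le m(y_k)\sup_{x\in C}E_x[\Phi].
\end{equation}
Indeed, the strong Markov property reduces it to $k=0$. There we use $\{T\ge s\}\in\F_s$, apply the Markov property at time $s$, and sum over $s$.

Let $W_j=\prod_{i<j}w(n_i)$. For $k\in I_j$, let $p(k)\ge1$ be the position of $k$ within its round. The event $\{k\in I_j\}$ is $\F_{T_k}$-measurable, and so are $W_j$ and $p(k)$ on this event. Define
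\[
F_j=E_x\Big[\sum_{k\in I_j}W_j\,w(p(k))\,m(y_k)\Big],\qquad G_j=E_x[W_jR(n_j)].
\]
The sampling times in round $0$ are smaller than $\tau_C$, and there $p(k)\le T_k+1$. The ratio in \eqref{weight} is bounded, so \eqref{reg} shows that $F_0$ and $G_0$ are bounded over $x\in D_N$.

Suppose that round $j+1$ is not empty. Let $k$ be the last index of $I_j$, and let $s$ be the last visit to $C$ in $(T_k,T_{k+1}]$. Then $W_{j+1}=W_jw(p(k))$. All samples of round $j+1$ lie in $B_N$ and are taken during $[s,s+\tau_C\circ\Theta_s)$. The sample in position $p$ is taken no earlier than $s+p-1$. Therefore
\[
\sum_{l\in I_{j+1}}w(p(l))m(y_l)\le\Phi_N\circ\Theta_s,\qquad R(n_{j+1})\le R(\tau_C)\circ\Theta_s .
\]
Multiply both inequalities by $W_jw(p(k))$. Bound the right sides by their sums over \emph{all} $k\in I_j$ and \emph{all} $s\in(T_k,T_{k+1}]$ with $x_s\in C$. Then \eqref{wald} gives
\[
F_{j+1}\le\delta_NF_j,\qquad G_{j+1}\le MF_j .
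\]
It follows that $E_x[Z]=\sum_jA^jG_j\le G_0+AMF_0/(1-A\delta_N)$.
\end{proof}

\subsection{Subgeometric ergodicity}

For $a,d>0$ and $\alpha,\theta\in(0,1]$, consider the condition
\begin{equation}\label{moment}
\pi\big(m\,e^{d(\log m)^\theta}\big)<\infty ,
\end{equation}
and define
\begin{equation}\label{constants}
\kappa=1+\frac1\alpha-\theta,\qquad\beta=\frac1\kappa,\qquad
a_*=\begin{cases}(\kappa\,d\,a^{1/\alpha})^{\beta},&\theta<1,\\[2pt] a\big(1-(1+d)^{-1/\alpha}\big)^\alpha,&\theta=1.\end{cases}
\end{equation}

\begin{theorem}\label{upper}
Suppose that $\pi(m)<\infty$ and that $\{x_t\}$ has rate $r$. The following hold on each class.
\begin{itemize}
\item[(i)] If $r\in\Lambda$ and $r(2n)=O(r(n))$, the sampled chain has rate $r$.
\item[(ii)] If $r(n)=\exp(an^\alpha)$, it has rate $\exp(cn^{\alpha/(1+\alpha)})$ for every $c>0$.
\item[(iii)] If $r(n)=\exp(an^\alpha)$ and \eqref{moment} holds, it has rate $\exp(cn^\beta)$ for every $c\in(0,a_*)$ when $\alpha<1$, and for some $c>0$ when $\alpha=1$.
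\end{itemize}
\end{theorem}

On an aperiodic class, the results quoted in Section II-B turn these statements into convergence in total variation from $\mu$-almost every state.

\begin{proof}
A bounded $r$ is covered by positive recurrence \cite[Ch.~11]{MT}, so let $r\to\infty$. For (i) and (ii), choose a non-decreasing unbounded $g\ge1$ with $\pi(mg(m))<\infty$. Then \eqref{weight} holds with $f=mg(m)$ and $w\equiv1$. We write $\gamma=\gamma_{D_N}$.

(i) There is an $A$ with $R(2n)\le AR(n)$ for all $n\ge1$. Some $j$ satisfies $n_j\ge2^{-j-1}\gamma$. Hence $R(\gamma)\le A^{j+1}R(n_j)\le AZ$, and \eqref{Z} applies.

For the other two parts put $U=a+\log Z$ and $u_j=an_j^\alpha$. By \eqref{Z}, $E_x[e^U]$ is bounded on $D_N$. Since $r(n)\le e^aR(n)$ for $n\ge1$, every non-empty round satisfies
\begin{equation}\label{budget}
j\log A+u_j+\sum_{i<j}\log w(n_i)\le U .
\end{equation}
A deterministic bound $c'\gamma^{\beta'}\le U+O(1)$ will therefore give the rate $\exp(cn^{\beta'})$ for each $c<c'$.

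(ii) For $A>1$, \eqref{budget} bounds both the number and the lengths of the rounds, and gives
\[
\gamma\le\Big(1+\frac U{\log A}\Big)\Big(\frac Ua\Big)^{1/\alpha}.
\]
The constant $a$ was fixed before $A$, and $A$ is arbitrary. This proves (ii).

(iii) Take $A=1$, $f=me^{d(\log m)^\theta}$ and $w(t)=\exp(s(at^\alpha)^\theta)$. Here $0<s<s_*$, with $s_*=d$ if $\theta<1$ and $s_*=d/(1+d)$ if $\theta=1$.

We first check \eqref{weight}. With $u=at^\alpha$ and $v=\log m(x)$, the logarithm of the ratio is at most
\[
O(1)+\min\{su^\theta-dv^\theta,\ su^\theta+v-u\}.
\]
Choose $q\in(0,1)$ with $s<dq^\theta$, taking $q=1/(1+d)$ if $\theta=1$. If $v\ge qu$, the first entry is at most $-(d-sq^{-\theta})v^\theta$. If $v<qu$, the second is at most $su^\theta-(1-q)u$. In either case the bound tends to $-\infty$ as $\max\{u,v\}\to\infty$.

Now put $v_j=U-s\sum_{i<j}u_i^\theta$. For the non-empty rounds, \eqref{budget} gives $u_j\le v_j\le U$, and $v_j-v_{j+1}=su_j^\theta\le sU^\theta$. If $\theta<1$, it follows that
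\[
a^{1/\alpha}\gamma=\sum_ju_j^{1/\alpha}\le\frac1s\sum_jv_j^{\kappa-1}(v_j-v_{j+1})
\le\frac1s\int_{-sU^\theta}^U(v+sU^\theta)^{\kappa-1}dv=\frac{(U+sU^\theta)^\kappa}{\kappa s}.
\]
If $\theta=1$, then $\kappa=1/\alpha$. For $0\le z\le1$, concavity gives
\[
1-(1-sz)^\kappa\ge z\big(1-(1-s)^\kappa\big)\ge z^\kappa\big(1-(1-s)^\kappa\big).
\]
With $z=u_j/v_j$ this reads $(1-(1-s)^\kappa)u_j^\kappa\le v_j^\kappa-v_{j+1}^\kappa$. Summing, we obtain
\[
a^{1/\alpha}\gamma\le\frac{U^\kappa}{1-(1-s)^\kappa}.
\]
In both cases, taking $s$ close to $s_*$ gives every constant below $a_*$. When $\alpha=1$, Lemma \ref{regular} may have lowered $a$, and we obtain some positive constant.
\end{proof}

We next show that the losses in (ii) and (iii) occur.

\begin{theorem}\label{lower}
Let $a>0$ and $0<\alpha\le1$. In each case below there are a countable chain with rate $\exp(an^\alpha)$ and a non-randomized rule, whose sampled chain is irreducible, aperiodic and positive recurrent, with the stated properties.
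\begin{itemize}
\item[(i)] Given any positive $\omega(n)\to\infty$: the rule has $\pi(m)<\infty$, and the sampled chain fails the rate $\exp(\omega(n)n^{\alpha/(1+\alpha)})$.
\item[(ii)] Given $d>0$ and $\theta\in(0,1]$ with $\beta<1$: the rule satisfies \eqref{moment}, and the sampled chain fails the rate $\exp(cn^\beta)$ for every $c>a_*$.
\end{itemize}
\end{theorem}

\begin{proof}
The states are $o$ and the pairs $(j,i)$ with $j\ge1$ and $0\le i\le\ell_j$, where $\ell_j\ge1$. The transitions are as follows.
\begin{itemize}
\item From $o$ the chain moves to $(j,\ell_j)$ with probability $p_j>0$, and stays at $o$ with probability $1-\sum p_j>0$.
\item From $(j,i)$ with $i\ge2$ it moves to $(j,i-1)$.
\item From $(j,1)$ it moves to $(j,0)$ with probability $\epsilon_j>0$, and otherwise to $o$.
\item From $(j,0)$ it moves to $o$.
\end{itemize}
The chain is irreducible and aperiodic. It has rate $r$ if
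\begin{equation}\label{hasrate}
\sum_jp_jR(\ell_j+2)<\infty .
\end{equation}

The rule is $T=1$ except at the states $(j,0)$, from which it waits for the first visit to $(\sigma(j),\ell_{\sigma(j)})$. We use two versions. In the \emph{loop} version, $\sigma(j)=j$ and $\epsilon_j<1$. In the \emph{ladder} version, $\sigma(j)=j-1$ and $\epsilon_j=1$, and we take $T=1$ at $(1,0)$.

Put $c_0=1+E_o[\tau_o]$. Wald's identity gives $m(j,0)\le c_0/p_{\sigma(j)}$, and $\pi(j,0)\le p_j\epsilon_j$. So for non-decreasing $g\ge1$,
\begin{equation}\label{gapmoment}
\pi(mg(m))\le g(1)+c_0\sum_j\epsilon_j\,\frac{p_j}{p_{\sigma(j)}}\,g\Big(\frac{c_0}{p_{\sigma(j)}}\Big),
\end{equation}
where $j=1$ is omitted for the ladder. In both versions $K$ is irreducible and $K(o,o)>0$. It is positive recurrent by Theorem \ref{classes} as soon as $\pi(m)<\infty$.

(i) We may decrease $\omega$. Replace it first by $\inf_{k\ge n}\omega(k)$, and then by $\min_{1\le k\le n}\omega(k)(n/k)^{1/4}$. Now $\omega$ increases to infinity and $\omega(n)n^{-1/4}$ is non-increasing. Hence Lemma \ref{wiener} applies to $\varphi(n)=\frac12\omega(n)n^{\alpha/(1+\alpha)}$.

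Use loops with $\epsilon_j=2^{-j}$ and $p_j=\exp(-2a\ell_j^\alpha)$. Let $\ell_j$ increase so fast that $\sum p_j<1$, \eqref{hasrate} holds, and $\omega(\ell_j)\ge j^2$. By \eqref{gapmoment}, $\pi(m)<\infty$.

Put $k_j=\lceil\ell_j^\alpha\rceil$ and $L_j=k_j\ell_j$, so that $k_j\le2L_j^{\alpha/(1+\alpha)}$. The sampled chain may enter branch $j$ and go around it $k_j$ times. Thus
\[
P_o(\gamma_o>L_j)\ge p_j\epsilon_j^{k_j}\ge\exp\big(-2(2a+j)L_j^{\alpha/(1+\alpha)}\big).
\]
Since $\omega(L_j)\ge j^2$, we get $e^{\varphi(L_j)}P_o(\gamma_o>L_j)\to\infty$. Lemma \ref{wiener} with $c=2$ proves (i).

(ii) Use the ladder with $p_j=e^{-u_j}$, where
\[
u_1=1,\qquad u_{j+1}=u_j+du_j^\theta+2\log(j+1).
\]
Then $u_j\ge j$, so $\sum p_j<1$. Let $\ell_j$ be the largest positive integer with $R(\ell_j+2)\le e^{u_j}/j^2$, or $1$ if there is none. Then \eqref{hasrate} holds and $\ell_j\sim(u_j/a)^{1/\alpha}$. For $g(u)=e^{d(\log u)^\theta}$, the $j$th term in \eqref{gapmoment} is $O(j^{-2})$. So \eqref{moment} holds.

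After entering branch $j$, the sampled chain runs through branches $j,j-1,\dots,1$ before it returns to $o$. With $L_j=\ell_1+\dots+\ell_j$, this gives
\[
P_o(\gamma_o>L_j)\ge e^{-u_j}.
\]
If $\theta<1$, then $u_{j+1}\sim u_j$ and
\[
u_{j+1}^\kappa-u_j^\kappa\sim\kappa d\,u_j^{1/\alpha}\sim\kappa d\,a^{1/\alpha}\ell_j,
\]
so that $u_j^\kappa\sim\kappa d\,a^{1/\alpha}L_j$. If $\theta=1$, then $\ell_{j+1}/\ell_j\to(1+d)^{1/\alpha}$, so that $\ell_j\sim(1-(1+d)^{-1/\alpha})L_j$. In both cases $u_j\sim a_*L_j^\beta$. Given $c>a_*$, apply Lemma \ref{wiener} to $\varphi(n)=c'n^\beta$ with $a_*<c'<c$.
\end{proof}

\subsection{Geometric ergodicity}

We can now say which moments of the gap preserve geometric rates. The same moments decide whether the criterion \eqref{drift} is always available along a prescribed rule.

\begin{theorem}\label{geometric}
Let $g:[1,\infty)\to[1,\infty)$ be non-decreasing. The following are equivalent.
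\begin{itemize}
\item[(i)] $\liminf_{u\to\infty}\log g(u)/\log u>0$.
\item[(ii)] For every geometrically ergodic chain and every rule with $\pi(mg(m))<\infty$, the sampled chain has a geometric rate on each class.
\item[(iii)] For every such chain and rule, \eqref{drift} holds on a full absorbing set for some finite $V\ge1$, some $\lambda<1$ and $b<\infty$, and some $P$-small set $C$ on which $V$ is bounded.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). Then $\pi(m^{1+d})<\infty$ for some $d>0$, and (ii) is Theorem \ref{upper}(iii) with $\alpha=\theta=1$.

To prove (iii), apply Lemma \ref{regular} with $f=m^{1+d}$, and choose a petite $C_0$ of positive measure inside some $S_N$. Put $h=m^{1+d/2}$. For small $a'>0$, Young's inequality gives $e^{a't}h\le f+e^{at}$. Define
\[
V(x)=E_x\Big[\sum_{t=0}^{\tau^0}e^{a't}h(x_t)\Big],\qquad\tau^0=\min\{t\ge0:x_t\in C_0\}.
\]
By \eqref{reg}, $V$ is finite on a full absorbing set, and $h$ and $PV$ are bounded on $C_0$. Outside $C_0$ we have $V=h+e^{a'}PV$. Thus $V\ge h$ and $PV\le\lambda_0V+b_0$, with $\lambda_0=e^{-a'}$ and some $b_0>0$.

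Apply optional stopping and Fatou's lemma to the supermartingale $V(x_t)-b_0t$ between times $1$ and $T$. This gives
\[
KV\le\lambda_0V+b_0m\le\lambda_0V+b_0V^{1/(1+d/2)}.
\]
So \eqref{drift} holds with any $\lambda\in(\lambda_0,1)$ and $C=\{V\le L\}$ for large $L$. From this set $C_0$ is reached in bounded mean time. It is therefore petite for $P$, and hence small.

Now suppose that (i) fails. Choose $v_j\to\infty$ with $\log g(v_j)=o(\log v_j)$. Use the loop construction of Theorem \ref{lower} with
\[
p_j=3/v_j,\qquad\ell_j=\lceil\log v_j\rceil,\qquad\epsilon_j=2^{-j}/g(v_j).
\]
Let $v_j$ increase so fast that $j=o(\ell_j)$, $\sum p_je^{\ell_j/2}<\infty$ and $\sum p_j(\ell_j+1)\le1$. The chain is geometrically ergodic and $c_0\le3$. By \eqref{gapmoment}, $\pi(mg(m))<\infty$. Moreover,
\begin{equation}\label{root}
\epsilon_j^{1/\ell_j}\to1 .
\end{equation}
Since $P_o(\gamma_o>k\ell_j)\ge p_j\epsilon_j^k$ for all $j$ and $k$, the time $\gamma_o$ has no exponential moment. By Kendall's theorem \cite[Theorem 15.1.1]{MT}, geometric convergence of $K^n(o,o)$ would require one. So (ii) fails.

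Finally, suppose that $KV\le\lambda V+b1_C$ in this example, with $C$ small for $P$ and $b\ge0$. From $(j,i)$ the chain needs at least $i$ steps to reach $o$. Hence there is an $N\ge1$ such that $C$ contains no state $(j,i)$ with $i>N$. Follow loop $j$ once, using $KV\le\lambda V$ when $i>N$ and $KV\le(1+b)V$ at the other $N+1$ states. For $\ell_j>N$ we obtain
\[
\epsilon_jV(j,\ell_j)\le(1+b)^{N+1}\lambda^{\ell_j-N}V(j,\ell_j).
\]
This contradicts \eqref{root}, so (iii) fails.
\end{proof}

\begin{remark}
The obstruction to \eqref{drift} requires a rule that watches the path. For a deterministic gap $n(x)\ge1$, as in \cite{MT94} and \cite{CF}, the inequality $PV\le\lambda V+b$ gives $P^{n(x)}V(x)\le\lambda V(x)+b/(1-\lambda)$ with no moment condition on $n$.
\end{remark}

\section{An Example in Networked Control}

We consider an adaptive quantizer over an erasure channel, of the type studied in \cite{YM} and \cite{ZYL}, but with bounded noise. The plant is
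\[
z_{t+1}=2z_t+u_t+\zeta_t,\qquad|\zeta_t|\le1,\quad|z_0|\le4 .
\]
The quantizer divides $[-4\Delta_t,4\Delta_t]$ into eight equal cells, and $\Delta_0=1$. Packets are erased independently with probability $q\in(0,1/2)$, and erasures are known to the encoder. After a reception, $u_t$ is $-2$ times the centre of the cell and $\Delta_{t+1}=\max\{\Delta_t/3,1\}$. After an erasure, $u_t=0$ and $\Delta_{t+1}=3\Delta_t$.

In the two cases $|z_{t+1}|$ is at most $\Delta_t+1$ and $8\Delta_t+1$, respectively. Each bound is at most $4\Delta_{t+1}$, so there is no overflow. The level $s_t=\log_3\Delta_t$ is a random walk on $\mathbb Z_+$. It moves up with probability $q$, and otherwise moves down or stays at $0$.

A supervisor keeps track of the peak $h_t$ of the current excursion. That is, $h_{t+1}=\max\{h_t,s_{t+1}\}$ if $s_t>0$, and $h_{t+1}=s_{t+1}$ if $s_t=0$. The chain $x_t=(s_t,h_t)$ is irreducible and aperiodic on $\{0\le s\le h\}$. The return time to its atom $\{s=0\}$ has an exponential moment, so the chain is geometrically ergodic.

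The supervisor logs every step, with one exception. When an excursion with peak $h\ge4$ ends, logging stops until the level next reaches
\[
k(h)=h-\lceil\sqrt h\,\rceil .
\]
The log is a sampled chain. It is irreducible, and it is aperiodic because it can stay at $o=(0,0)$.

\begin{theorem}
There are constants $0<c_1<c_2$ such that the log has rate $\exp(c_1n^{2/3})$ and fails the rate $\exp(c_2n^{2/3})$. In particular, it is not geometrically ergodic.
\end{theorem}

\begin{proof}
Let $\rho=q/(1-q)$. By the gambler's ruin formula, the probability of reaching level $k$ before $0$, starting from level $1$, lies between $(1-\rho)\rho^{k-1}$ and $\rho^{k-1}$. Hence $\pi(0,h)=O(\rho^h)$, and Wald's identity gives $m(0,h)=O(\rho^{-k(h)})$. Therefore
\[
\pi(0,h)\,m(0,h)\,e^{d\sqrt{\log m(0,h)}}=O\Big(\rho^{\sqrt h}\,e^{d\sqrt{h\log(1/\rho)}}\Big).
\]
This is summable for $d<\sqrt{\log(1/\rho)}$, and $m=1$ at all other states. Theorem \ref{upper}(iii), with $\alpha=1$ and $\theta=1/2$, gives the first claim.

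For the second, let $h\ge16$. From $o$ the level climbs directly to $h$ with probability $q^h$. In the log, every excursion with peak $h'\ge4$ is followed by one that starts at level $k(h')$, with no visit to $o$ in between. The function $k$ is non-decreasing. So for $i\le\sqrt h/4$, the $i$th subsequent excursion starts at a level of at least $h-2i\sqrt h\ge h/2$. Each of these excursions contributes at least $h/2$ entries. Thus
\[
P_o\big(\gamma_o>\lfloor\sqrt h/4\rfloor\,h/2\big)\ge q^h .
\]
Lemma \ref{wiener} now applies with $\varphi(n)=cn^{2/3}$ for sufficiently large $c$.
\end{proof}

\section{Conclusion}

For aperiodic positive Harris chains sampled by a fixed rule, we determined what moments of the mean gap guarantee about the sampled chain. A finite stationary mean gives at most $\pi(m)$ classes and preserves polynomial rates, but it can reduce a geometric rate to a stretched exponential one with exponent $1/2$. Among the conditions $\pi(mg(m))<\infty$ with $g$ non-decreasing, exactly those implying a moment of order above one always preserve geometric rates and the random-time drift inequality. We have not determined the optimal constant in Theorem \ref{upper}(iii) for $\alpha=1$.

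\end{document}
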